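# The Minimax Regret of Bayesian Self-Escalation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small language model can monitor its uncertainty while it generates and pass the query to a stronger model when failure looks likely. Shaikh (2026) modelled this as optimal stopping. For a $K$-valued signal whose probabilities are at least $\varepsilon$, learned from $n$ labelled trajectories of length $T$, that paper bounds the regret of one myopic decision at step $t$ by $O\big((Lt/\varepsilon)\sqrt{\log K/(nT)}\big)$, where $L$ is the cost of an error. We determine the minimax regret of the entire sequential policy against the optimal-stopping oracle. For fixed non-degenerate cost ratios and every prior but one, it has order

$$L\min\Big\{1,\ \frac Kn+\sqrt{\frac{K}{n\max\{1,T\varepsilon\}}}\Big\}.$$

The plug-in policy attains this rate. The matching lower bound holds for all learners when $K\ge4$, $\varepsilon\le1/(8K)$ and $T$ exceeds a constant. There are no logarithmic gaps, and neither a margin condition nor any separation between the signal distributions is assumed.

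## 1 Introduction

An agent that escalates in mid-generation must learn from labelled runs what its uncertainty signals mean. Each label requires checking a completed answer, so the number of labels is a basic cost of deployment.

Shaikh [15, Theorem 3] gives a finite-sample guarantee for this problem. With at least $m$ calibration tokens of each class and confidence $1-\delta$, the plug-in myopic decision at step $t$ satisfies

$$\mathrm{Regret}_t\le\frac{Lt}{\varepsilon}\sqrt{\frac{\log(4K/\delta)}{2m}},\qquad\text{provided } m\ge\frac{2}{\varepsilon^2}\log\frac{4K}{\delta}.\tag{1}$$

This bound does not cover the optimal-stopping policy. It also deteriorates with the horizon: for $m\asymp nT$ and $t=T$ it grows like $\sqrt T$.

We show that regret is governed by two quantities,

$$r_t=\sqrt{\frac{t\,(K+\log(1/\delta))}{m}},\qquad a_t=\min\Big\{1,\frac1{\sqrt{t\varepsilon}}\Big\}.$$

The first is the error in estimating the law of $t$ signals. The second measures how coarse the set of reachable beliefs can be.

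**Contributions.**

1. **A bound free of $\varepsilon$.** For all priors, costs and sample sizes, $\mathrm{Regret}_t\le2Lr_t$ (Theorem 1(a)). Since $\varepsilon\le1/K$, the right side of (1) is at least $\sqrt{tK}\,Lr_t$. This step uses standard tools.
2. **A fast rate for the whole policy.** Our main result is that the plug-in optimal-stopping policy has regret $O\big(Lr_T(r_T+a_T)\big)$, uniformly over signal distributions (Theorem 1(b)). The corresponding rate holds for $\mathrm{Regret}_t$ (Corollary 1).
3. **Optimality.** No learner improves the dependence on $m$, $T$, $K$, $\varepsilon$ or $\delta$ (Theorem 2).

At constant confidence, regret $\zeta L$ therefore requires

$$n\asymp\frac K\zeta+\frac{K}{\zeta^2\max\{1,T\varepsilon\}}$$

trajectories. For $\varepsilon\asymp1/K$ and $T\ge K/\zeta$ this is $K/\zeta$. Bound (1) asks for order $TK^2\log K/\zeta^2$ trajectories to control the last decision alone.

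## 2 Related Work

**Escalation during generation.** The model, the dynamic program and its threshold structure are due to Shaikh [15], who also raises the question of improving the factor $1/\varepsilon$ in (1). Davidov et al. [6] prove dominance results for mid-generation abstention given an oracle value function. We study the cost of learning the oracle.

**Classification from training sequences.** Gutman [8] studies testing when the two distributions are known only through samples, and Haghifam, Tan and Khisti [9] treat a sequential version. Their criterion is the error exponent. Ours is the finite-sample excess Bayes cost, for which the hard distributions approach each other as $T$ grows.

**Learning to stop.** Goel, Dann and Brunskill [7] obtain policy-search guarantees with logarithmic dependence on the horizon. Russo, Zeevi and Zhang [14] and Paindaveine [12] give sharp analyses of plug-in rules in other stopping problems.

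**Fast rates.** That plug-in decisions can converge faster than the underlying estimates is known in classification [2], optimal stopping [3, 5] and offline reinforcement learning [11]. These results rest on a margin condition. The closest, by Belomestny [3], has a constant that sums the margin constants over all exercise dates. Here the belief is discrete and can have an atom arbitrarily near a threshold, so no such condition holds uniformly.

Excess risk quadratic in the estimation error is also known in Gaussian discriminant analysis [4]. Our Lemma 2 is a quantitative discrete counterpart of the smooth-fit principle [13], and it borrows the familiar comparison between American and European option values.

## 3 Problem Formulation

We use the model of [15]. The variable $Y\in\{0,1\}$ indicates whether the junior model's completed answer is correct. The prior $\pi=\mathbb P(Y=1)\in(0,1)$ is known.

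**Assumption 1 (Signals).** Given $Y=y$, the signals $e_1,\dots,e_T$ are i.i.d. with law $f_y$ on $K\ge2$ symbols, and $f_y(e)\ge\varepsilon>0$ for all $e,y$.

We call $f=(f_0,f_1)$ a *model*, and write $\mathbb P_y,\mathbb E_y$ for conditioning on $Y=y$. Let $\lambda=\log(f_1/f_0)$ and $\sigma(z)=1/(1+e^{-z})$. The posterior given the history $\mathcal F_t$ is $B_t=\sigma(\ell_t)$, where $\ell_t=\operatorname{logit}\pi+\sum_{i\le t}\lambda(e_i)$. We write $\Lambda_s$ for the sum of $\lambda$ over $s$ fresh signals.

**Costs and actions.** Each step costs $\kappa\ge0$. After any step $1,\dots,T$ the agent may escalate, paying $\gamma$ for an answer that is correct with probability $q$. Otherwise it answers locally after step $T$. A wrong answer costs $L$. We define $\mathrm{Regret}(\rho)$ as the expected total cost of a policy $\rho$ minus the least cost achievable with $f$ known. Put

$$\theta=q-\gamma/L,\qquad k=\kappa T/L,\qquad\bar\theta=\theta+k.$$

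The myopic threshold of [15] is $\tau_t^{\rm myo}=\theta+(T-t)\kappa/L$. The quantity $\mathrm{Regret}_t$ concerns a single choice at step $t$ between escalating and finishing locally. It is the excess cost of comparing the estimated belief with $\tau_t^{\rm myo}$ in place of the true one.

**Assumption 2 (Non-degenerate costs).** $\theta>0$ and $\bar\theta<1$.

Thus the myopic thresholds lie inside $(0,1)$. The simulation in [15] has $\theta=0.75$, $\bar\theta=0.83$ and $\pi=0.6$. Assumption 2 is in force everywhere except Theorem 1(a).

**Calibration.** The learner receives $m_y$ independent tokens from $f_y$, and $m=\min(m_0,m_1)$. The empirical frequencies form a model $\hat f$ with posterior $\hat B_t$. On histories of fitted probability zero, $\hat B_t$ may take any value in $[0,1]$.

**Conventions.** Positive constants $c,C$ depend only on $(\pi,\theta,k)$ and may change from line to line. We write $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ and use $H^2\le\mathrm{KL}\le\chi^2$. In proofs we take $L=1$.

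## 4 The Escalation Policy

Let $\nu$ be the number of steps taken and $F$ the event of answering locally. The expected cost of $\rho$ is $1-\theta-J_f(\rho)$, where

$$J_f(\rho)=\mathbb E\,G,\qquad G=(Y-\theta)\mathbf 1_F-\kappa\nu,\qquad|G|\le1.$$

Let $\mathsf P$ be the transition operator of the belief. With $s$ steps remaining, the optimal gain $W_s$ and the optimal gain $Q_s$ from not escalating now satisfy

$$Q_0(b)=b-\theta,\qquad W_s=(Q_s)_+,\qquad Q_{s+1}=\mathsf PW_s-\kappa.$$

The oracle $\rho_f$ escalates at the first $t\ge1$ with $Q_{T-t}(B_t)\le0$. When $\kappa=0$ we let it postpone this decision to step $T$, which is also optimal. Its gain is $V(f)=Q_T(\pi)$. We use four elementary facts.

**(F1)** Never escalating shows that $Q_s(b)\ge b-\bar\theta$ for $s\le T$. Hence $\rho_f$ escalates only at beliefs at most $\bar\theta$.

**(F2)** A fixed policy started at belief $b$ gains $bA_1-(1-b)A_0$, where $A_1=\mathbb E_1G\le1$ and $A_0=-\mathbb E_0G\ge0$. Hence $W_s(b)/b$ is non-decreasing in $b$ and at most $1$.

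**(F3)** Let $U_s=\mathsf P^sW_0$, $\beta=\operatorname{logit}\theta$ and $\phi(z)=(1-\theta)(1-e^{\beta-z})_+$. Then $W_0(\sigma(z))=\sigma(z)\phi(z)$, so Bayes' rule gives

$$U_s(\sigma(z))=\sigma(z)\,\mathbb E_1\phi(z+\Lambda_s).$$

**(F4)** Telescoping the recursion gives a sum of non-negative terms:

$$V(f)-J_f(\rho)=\mathbb E\sum_{t=1}^{\nu}\Big[W_{T-t}(B_t)-Q_{T-t}(B_t)\,\mathbf 1\{\rho\text{ does not escalate at }t\}\Big].$$

## 5 Theoretical Analysis

We first show that the escalation boundary is stable and that stopping slightly too early costs only a second-order amount. A convexity argument then turns these facts into the regret bound. Primes denote quantities computed in a second model $f'$.

### 5.1 The escalation boundary is stable

**Lemma 1 (Boundary stability).** Let $k>0$. There are $c_1,C_1$ such that the following holds. If $w\le c_1$ and $T\,\mathrm{KL}(f_y\|f'_y)\le w^2$ for both $y$, then for all $s\le T$ and $z'\ge z+C_1w$,

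$$Q_s(\sigma(z))>0\quad\Longrightarrow\quad Q'_s(\sigma(z'))>0.$$

*Proof.* The case $s=0$ is immediate. Otherwise take the $f$-optimal policy started at $b=\sigma(z)$ with $s$ steps remaining, viewed as a function of the signals. Put $p_y=\mathbb P_y(F)$ and $t_y=\kappa\mathbb E_y\nu$. Then

$$A_1=(1-\theta)p_1-t_1,\qquad A_0=\theta p_0+t_0,\qquad bA_1>(1-b)A_0.$$

In particular $t_1\le p_1$.

We first compare $p_1$ with $A_1$. By (F1), the posterior odds at escalation are at most $R=\bar\theta/(1-\bar\theta)$. Therefore

$$b\,\mathbb E_1[\kappa\nu;F^c]\le R(1-b)t_0\le RbA_1.$$

It follows that $t_1\le kp_1+RA_1$, and so $p_1\le A_1/(1-\bar\theta)^2$.

By Wald's identity, the KL divergence between the two class-$y$ laws of the stopped path is at most $w^2\mathbb E_y\nu/T=v^2t_y$, where $v=w/\sqrt k$. For any function $Z\in[0,1]$ of that path, the triangle inequality in $L^2$ and $H^2\le\mathrm{KL}$ give

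$$\Big|\sqrt{\mathbb E_yZ}-\sqrt{\mathbb E'_yZ}\Big|\le v\sqrt{t_y}.$$

Take $v\le1$. For $y=0$ and $Z=\theta\mathbf 1_F+\kappa\nu$ we obtain $A_0'\le(1+v)^2A_0$. For $y=1$, the choices $Z=\mathbf 1_F$ and $Z=\kappa\nu$ give $p_1'\ge(1-2v)p_1$ and $t_1'\le t_1+3vp_1$. Hence

$$A_1'\ge\big(1-5v/(1-\bar\theta)^2\big)A_1.$$

Since $e^zA_1>A_0$, suitable $c_1,C_1$ give $e^{z'}A_1'>A_0'$. The same policy thus has positive gain in $f'$ from $\sigma(z')$. ∎

### 5.2 The value grows slowly from the boundary

Write $h=H(f_0,f_1)$, and note that

$$\mathbb E_1e^{-\Lambda_s/2}=(1-h^2/2)^s\le e^{-sh^2/2}.\tag{2}$$

**Lemma 2 (Growth).** Suppose that $h>0$ and $W_s(\sigma(z-x))=0$.

(i) If $\max|\lambda|\le x\le4$, then
$$W_s(\sigma(z))\le C\kappa x^2/h^2+6x\,\sigma(z)\,\mathbb P_1(|z+\Lambda_s-\beta|\le3x).$$

(ii) If $x=2$, then
$$W_s(\sigma(z))\le C\kappa/h^2+C\sigma(z)\,\mathbb E_1e^{-(z+\Lambda_s)/2}.$$

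*Proof.* Jensen's inequality gives $U_{s+1}\ge U_s$. We claim that $W_{s+1}-W_s\le U_{s+1}-U_s$. This holds at $s=0$ because $W_1\le U_1$. It propagates because $W_{s+2}-W_{s+1}\le(\mathsf P(W_{s+1}-W_s))_+$. Combining the claim with $\mathsf PW_s-\kappa\le W_{s+1}$ gives

$$\mathsf P(W_s-U_s)-(W_s-U_s)\le\kappa.\tag{3}$$

Let $N$ be a stopping time of the walk $\Lambda$ with $\max_y\mathbb E_yN\le\bar N<\infty$ and $\mathbb P_1(\Lambda_N\ge x)\ge1/3$. Define

$$g(u)=\mathbb E_1\phi(u+\Lambda_N)-\phi(u).$$

Run the belief chain from $\tilde b=\sigma(z-x)$ until time $N$, keeping the index $s$ fixed. Optional stopping in (3), together with (F3), yields

$$\mathbb EW_s(B_N)\le\kappa\bar N+\mathbb EU_s(B_N)-U_s(\tilde b)=\kappa\bar N+\tilde b\,\mathbb E_1g(z-x+\Lambda_s).$$

The left side equals $\tilde b\,\mathbb E_1[W_s(B_N)/B_N]$. By (F2) it is at least $\tilde b\,W_s(\sigma(z))/(3\sigma(z))$. Since $\sigma(z)\le e^x\tilde b$,

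$$W_s(\sigma(z))\le3e^x\kappa\bar N+3\sigma(z)\,\mathbb E_1g(z-x+\Lambda_s).\tag{4}$$

(i) Let $N$ be the first time that $|\Lambda|\ge x$. Then $|\Lambda_N|\in[x,2x]$ and $\mathbb E_1\Lambda_N\ge0$, so $\mathbb P_1(\Lambda_N\ge x)\ge1/3$. Also $\mathbb E_1e^{-\Lambda_N}=1$. Wald's identity gives

$$h^2\,\mathbb E_1N\le\mathbb E_1\Lambda_N=\mathbb E_1[\Lambda_N+e^{-\Lambda_N}-1]\le Cx^2,$$

and the same argument with $-\Lambda$ bounds $\mathbb E_0N$.

Since $\phi$ is 1-Lipschitz, $g\le2x$. On each side of $\beta$, the function $\phi(u)$ is affine in $e^{-u}$. Hence $g(u)=0$ when $|u-\beta|>2x$, and (4) gives the claim.

(ii) Take $N=\lceil4/h^2\rceil\le6/h^2$. By (2), $\mathbb P_1(\Lambda_N<2)\le1/e$. Moreover $g(u)\le1-\theta-\phi(u)\le e^{(\beta-u)/2}$. Apply (4). ∎

### 5.3 Escalating early is cheap

Call two models *$w$-close* if all their entries are at least $1/(Tw^2)$ and

$$T\sum_e\frac{(f_y(e)-f'_y(e))^2}{\min\{f_y(e),f'_y(e)\}}\le w^2\qquad(y=0,1).$$

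This relation is symmetric, and it forces $T\ge2/w^2$.

**Proposition 1 (A common policy).** Suppose that $\pi\ne\bar\theta$. There is a constant $w_0>0$ such that the following holds. Let $f,f'$ be $w$-close with $w\le w_0$, and let $\rho^\circ$ escalate as soon as either $\rho_f$ or $\rho_{f'}$ does. Then

$$V(f)-J_f(\rho^\circ)\le Cw^2.$$

*Proof.* Let $\nu$ be the number of steps taken by $\rho^\circ$. Let $\mathcal R$ be the event that $\rho_{f'}$ escalates at $\nu$ and $\rho_f$ does not. By (F4), we must bound $\mathbb E[W;\mathcal R]$, where $W=W_{T-\nu}(B_\nu)$. Put

$$D_t=\ell_t-\ell'_t,\qquad\alpha=h\sqrt T,\qquad j=2\alpha w.$$

The lower bound on the entries gives

$$|\lambda|\le\frac{2|\sqrt{f_1}-\sqrt{f_0}|}{\sqrt{\min(f_0,f_1)}}\le j.$$

On $\mathcal R$, (F1) and Lemma 1 give

$$B'_\nu\le\bar\theta,\qquad W_{T-\nu}(\sigma(\ell_\nu-x))=0\quad\text{for all }x\ge D_\nu+C_1w.\tag{5}$$

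If $k=0$, then $\nu=T$ and (5) holds directly, say with $C_1=1$. We assume $C_1w_0\le1$.

*Step 1: large disagreements.* Let $p,p'$ be the laws of the path stopped at $\nu$. The joint laws of $Y$ and this path are within Hellinger distance $w$. Hence

$$\big\|\sqrt p\,(\sqrt{B_\nu}-\sqrt{B'_\nu})\big\|_2\le\big\|\sqrt{pB_\nu}-\sqrt{p'B'_\nu}\big\|_2+\big\|\sqrt{p'}-\sqrt p\big\|_2\le2w.$$

On $\mathcal R\cap\{D_\nu>1\}$, the bound $B'_\nu\le\bar\theta$ implies $B'_\nu\le(1-c)B_\nu$. There $W\le B_\nu\le C(\sqrt{B_\nu}-\sqrt{B'_\nu})^2$, so this event contributes at most $Cw^2$. It remains to treat $\mathcal R_1=\mathcal R\cap\{D_\nu\le1\}$.

*Step 2: very strong signals, $\alpha>1/w$.* Apply Lemma 2(ii) at $z=\ell_\nu$. For $\mathcal F_\nu$-measurable $Z$ we have $\mathbb E[B_\nu Z]=\pi\mathbb E_1Z$. With (2), this gives

$$\mathbb E[W;\mathcal R_1]\le C/\alpha^2+C\,\mathbb E_1e^{-\ell_T/2}\le C/\alpha^2+Ce^{-\alpha^2/2}\le Cw^2.$$

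From now on $\alpha\le1/w$, so $|\lambda|\le j\le2$.

*Step 3: the size of the disagreement.* Let $\psi_y=\log(f_y/f'_y)$, so that $D$ has increments $\psi_1-\psi_0$. Closeness implies

$$|\psi_y|\le w^2,\qquad\mathbb E_y\psi_y^2\le2w^2/T,\qquad0\le\mathbb E_y\psi_y\le w^2/T.$$

Since $|\lambda|\le2$, we also have $\mathbb E_{1-y}\psi_y^2\le Cw^2/T$. Cauchy–Schwarz then gives $|\mathbb E_1\psi_y-\mathbb E_0\psi_y|\le Chw/\sqrt T$.

Divide the steps into three consecutive blocks of length at least $T/4$. Let $X_i$ be $C_1w+j$ plus the largest absolute partial sum of $\psi_1-\psi_0$ within block $i$. The preceding estimates and Doob's inequality in $L^4$ give

$$(\mathbb E_yX_i^4)^{1/4}\le Cw(1+\alpha).\tag{6}$$

For $\alpha>0$, apply Lemma 2(i) on $\mathcal R_1$ with $x=(D_\nu)_++C_1w+j$. This choice satisfies $x\le\min\{4,3\max_iX_i\}$. Changing measure as in Step 2, we obtain

$$\mathbb E[W;\mathcal R_1]\le\frac C{\alpha^2}\sum_i\mathbb E[X_i^2;\mathcal R]+C\sum_i\mathbb E_1\big[X_i;\ \mathcal R,\ |\ell_T-\beta|\le\min\{9X_i,12\}\big].\tag{7}$$

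Let $\mathcal A$ be any event determined by a single block. Some block is then independent of $(X_i,\mathcal A)$. Also

$$h^2\le\operatorname{Var}_1(e^{-\lambda})\le e^4\operatorname{Var}_1\lambda.$$

By the Berry–Esseen theorem, the sum of $\lambda$ over that block lies in a given interval of length $u$ with $\mathbb P_1$-probability at most $C(u+j)/\alpha$. Condition on the other two blocks and use $X_i\ge j$ and (6):

$$\mathbb E_1\big[X_i;\ \mathcal A,\ |\ell_T-\beta|\le9X_i\big]\le\frac C\alpha\,\mathbb E_1[X_i^2;\mathcal A]\le\frac{Cw^2(1+\alpha)^2}{\alpha}\sqrt{\mathbb P_1(\mathcal A)}.\tag{8}$$

*Step 4: intermediate signals, $\alpha_0\le\alpha\le1/w$.* The constant $\alpha_0\in(0,1]$ is fixed in Step 5. By (6), the first term of (7) is at most $Cw^2$.

If $|\ell_T-\beta|\le12$, then the sum of $\lambda$ over some block is at most $C$. For each block, (2) bounds the $\mathbb P_1$-probability of this event by $Ce^{-\alpha^2/8}$. By (8), the second term of (7) is also at most $Cw^2$.

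*Step 5: weak signals, $\alpha<\alpha_0$.* Since $|\lambda|\le2$, both $\mathbb E_y\lambda^2$ and $|\mathbb E_y\lambda|$ are at most $Ch^2$.

Suppose first that $k>0$ and $\pi<\bar\theta$. In the uninformative model $(f_0,f_0)$, continuing after step 1 has positive gain only at beliefs above $\bar\theta-k/T$. Compare $f$ with this model using Lemma 1. If $\rho_f$ continues after step 1, then $\sigma(\ell_0+j+C\alpha)>\bar\theta-k/T$. This is impossible for small $\alpha_0$ and $w_0$. Hence $\mathcal R$ is empty.

In the remaining cases $\pi>\bar\theta$ or $k=0$. On $\mathcal R$ we then have $\ell'_\nu\le\operatorname{logit}\bar\theta<\ell_0$ or $\ell'_T\le\beta<\ell_T$, respectively. Either way,

$$\max_t|\ell_t-\ell_0|+\max_t|D_t|\ge|\ell_0-\operatorname{logit}\bar\theta|>0.$$

Thus $\mathcal R\subseteq\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$, where $\mathcal A_i$ is the event that a partial sum of $\lambda$ or of $\psi_1-\psi_0$ within block $i$ exceeds $c$ in absolute value. Doob's inequality in $L^4$ gives $\mathbb P_y(\mathcal A_i)\le C(\alpha+w)^4$.

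If $\alpha\le w$, then $\mathbb E[W;\mathcal R]\le\mathbb P(\mathcal R)\le Cw^4$. If $\alpha>w$, then Cauchy–Schwarz, (6) and (8) bound the right side of (7) by $Cw^2(\alpha^{-2}+\alpha^{-1})\alpha^2\le Cw^2$. ∎

### 5.4 Sample complexity of the plug-in policy

**Theorem 1 (Regret of the plug-in policy).** Under Assumption 1, let $\hat\rho$ be any policy whose cost in the model $\hat f$ is within $\xi\ge0$ of optimal. With probability at least $1-\delta$, both of the following hold.

(a) For every prior, all costs and all $t\le T$,

$$\mathbb E|\hat B_t-B_t|\le2r_t,\qquad\mathrm{Regret}_t\le2Lr_t,\qquad\mathrm{Regret}(\hat\rho)\le2(L+\gamma+\kappa T)\,r_T+\xi.$$

(b) If Assumption 2 holds and $\pi\ne\bar\theta$, then

$$\mathrm{Regret}(\hat\rho)\le C\,L\,r_T\,(r_T+a_T)+2\xi,$$

where $C$ depends only on $(\pi,\theta,k)$.

*Proof.* Agrawal [1, Theorem I.3] shows that the empirical law $\hat p$ of $N$ samples from a law $p$ on $K$ symbols satisfies

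$$\mathbb Ee^{u\,\mathrm{KL}(\hat p\|p)}\le(1-u/N)^{-(K-1)}\qquad(0\le u<N).$$

Take $u=N/2$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,

$$\mathrm{KL}(\hat f_y\|f_y)\le2(K+\log(1/\delta))/m\qquad(y=0,1).\tag{9}$$

We work on this event.

(a) By Pinsker's inequality, the true and fitted laws $P,\hat P$ of $(e_{1:t},Y)$ are within $r_t$ in total variation. For every history $x$,

$$P(x)(B_t-\hat B_t)=(1-\hat B_t)\,(P-\hat P)(x,1)-\hat B_t\,(P-\hat P)(x,0).$$

Summing absolute values gives the first bound. A wrong myopic decision costs $L|B_t-\tau_t^{\rm myo}|\le L|B_t-\hat B_t|$, which gives the second. The true and fitted costs of any policy differ by at most $(L+\gamma+\kappa T)r_T$, which gives the third.

(b) Write $r=r_T$, $a=a_T$ and $w=\max\{r,a\}$. If $w$ exceeds a small constant, (a) suffices. So assume that $w$ is small. In particular, $a=(T\varepsilon)^{-1/2}$.

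Proposition 1 applies only at scales of order $a$ or more. We therefore magnify the estimation error to scale $w$ and return by convexity. Put

$$d=f-\hat f,\qquad f^u=\hat f+ud,\qquad\mu=w/r\ge1.$$

By (9), $H^2(\hat f_y,f_y)\le2r^2/T$. Hence $|\sqrt{\hat f_y/f_y}-1|\le\sqrt2\,ra\le1$. It follows that

$$T\sum_e d_y^2/f_y\le18r^2,\qquad|d_y|\le5ra\,f_y.$$

For $|u|\le\mu$ we get $|f_y^u-f_y|\le10w^2f_y\le f_y/2$. So $f^u$ is a model with $T\sum_e d_y^2/f_y^u\le36r^2$, and $f^\mu,f^{-\mu}$ are $12w$-close.

The second derivative in $u$ of $\prod_tf_y^u(e_t)$ is that product times $\sum_{t\ne t'}S_tS_{t'}$, where $S_t=d_y(e_t)/f_y^u(e_t)$. Under $f^u_y$ the $S_t$ are independent and centred, so this sum has $L^2$ norm at most $\sqrt2\cdot36r^2$. Since $|G|\le1$, every policy $\rho$ satisfies

$$|\partial_u^2J_{f^u}(\rho)|\le51r^2\qquad(|u|\le\mu).\tag{10}$$

Apply Proposition 1 to $f^\mu$ and $f^{-\mu}$ in both orders. The policy $\rho^\circ$ is the same in the two applications. By (10),

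$$\begin{aligned}V(f^\mu)+V(f^{-\mu})&\le J_{f^\mu}(\rho^\circ)+J_{f^{-\mu}}(\rho^\circ)+Cw^2\\&\le2J_{\hat f}(\rho^\circ)+Cw^2\le2V(\hat f)+Cw^2.\end{aligned}$$

Let $R(u)=V(f^u)-J_{f^u}(\hat\rho)\ge0$, so that $R(0)\le\xi$. The last display and (10) for $\hat\rho$ give

$$R(\mu)\le R(\mu)+R(-\mu)\le2\xi+Cw^2.$$

By (10), $R(u)+51r^2u^2$ is a maximum over policies of convex functions, and so is convex. Interpolating between $u=0$ and $u=\mu$ gives

$$\mathrm{Regret}(\hat\rho)=R(1)\le2\xi+Cw^2/\mu=2\xi+Crw.\qquad∎$$

**Corollary 1 (The myopic decision).** On the same event, for each $t$ with $\tau_t^{\rm myo}\in(0,1)\setminus\{\pi\}$,

$$\mathrm{Regret}_t\le C'L\,r_t(r_t+a_t),$$

where $C'$ depends only on $\pi$ and $\tau_t^{\rm myo}$.

*Proof.* The plug-in myopic rule is optimal under $\hat f$ for the problem with horizon $t$, $\kappa=0$ and $\theta=\tau_t^{\rm myo}$. Its regret in that problem is $\mathrm{Regret}_t$. Event (9) does not depend on the horizon or the costs. ∎

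### 5.5 The rate cannot be improved

Assume that $K\ge4$ and $\varepsilon\le1/(8K)$. In our hard instances, two marker symbols move the log-odds on a lattice that contains $\beta$. The other symbols carry evidence that is too weak to learn. The main task is to show that enough paths reach $\beta$ without giving the policy a cheap opportunity to escalate earlier.

**Construction.** We fix constants in the following order: $u_*$ small, $\Gamma\ge3$ large, $\eta_0$ small, and then $M$ and $T_0\ge16M$ large. For $T\ge T_0$ and $0<\eta\le\eta_0$, set

$$d=\lfloor K/2\rfloor-1,\qquad p=\max\{2\varepsilon,M/T\},\qquad a=(Tp)^{-1/2},\qquad w=\max\{\eta,a\}.$$

Then $d\ge K/5$, $p\le1/16$ and $ca_T\le a\le M^{-1/2}$. Choose $j\in[\Gamma a,2\Gamma a]$ with $\beta-\ell_0\in j\mathbb Z$. This is possible when $M$ is large.

The alphabet consists of markers $\oplus,\ominus$ and pairs $(i,v)$ with $1\le i\le d$ and $v=\pm1$. A reference law $\bar f$ gives mass $p$ to each marker and spreads the rest uniformly. Write $\bar{\mathbb P},\bar{\mathbb E}$ for i.i.d. sampling from $\bar f$. For $\omega\in\{\pm1\}^d$ define

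$$\lambda^\omega(\oplus)=j,\qquad\lambda^\omega(\ominus)=-j,\qquad\lambda^\omega(i,v)=v\omega_i\eta/\sqrt T,$$

$$f_1^\omega=\bar fe^{\lambda^\omega/2}/Z,\qquad f_0^\omega=\bar fe^{-\lambda^\omega/2}/Z,\qquad Z=\bar{\mathbb E}\cosh(\lambda^\omega/2).$$

If $K$ is odd, split one non-marker symbol into two equally likely copies. This affects none of the calculations.

Our choices ensure $|\lambda^\omega|\le1/2$. Therefore $f_y^\omega\ge\bar f/2\ge\varepsilon$, and

$$1+\Gamma^2/(4T)\le Z\le1+3\Gamma^2/T.$$

By the arithmetic–geometric mean inequality, every signal path satisfies

$$\mathbb P^\omega(e_{1:T})\ge2\sqrt{\pi(1-\pi)}\,Z^{-T}\,\bar{\mathbb P}(e_{1:T})\ge c\,\bar{\mathbb P}(e_{1:T}).\tag{11}$$

By symmetry, the functions $Q_s$ do not depend on $\omega$.

Let $X_s$ be the number of $\oplus$ minus the number of $\ominus$ in $s$ steps. Under $\bar{\mathbb P}$ this is a lazy symmetric walk with variance $2sp$.

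Let $N=\lfloor u_*T\rfloor$, $\underline\ell=\min\{\ell_0,\beta\}-2$ and $u_i=2^iw^2$. The *scale* of $s\le N$ is the least $i\ge0$ with $s\le u_iT$. Put $\Delta_0=0$. For $i\ge1$ up to the scale of $N$, put

$$z_i=1+\min\{i,\log_2(1/u_i)\}^{1/3},\qquad\Delta_i=z_i\sqrt{u_i}.$$

These scales have $u_i\le2u_*$, so $\Delta_i\le1/4$ for small $u_*$.

**Lemma 3 (A region where escalation is costly).** We have $Q_s(\sigma(z))\ge c\eta$ in each of the following cases:

(i) $N\le s\le T$ and $z\ge\underline\ell$;

(ii) $s<N$ has scale $i$ and $z\ge\beta+\eta-\Delta_i$.

*Proof.* (i) Observe $N$ more signals. Escalate if $\Lambda_N\le0$, and otherwise finish locally. Both error probabilities of this test are at most $Z^{-N}$. The gain is therefore at least

$$\sigma(\underline\ell)(1-\bar\theta)-u_*-2Z^{-N}.$$

This exceeds a positive constant when $u_*$ is small and $\Gamma$ is large.

(ii) The case $s=0$ is immediate. For $s\ge1$, waiting until the end shows that $Q_s\ge U_s-s/T$. The law of $\Lambda_s$ under $\mathbb P_1$ stochastically dominates its law under $\bar{\mathbb P}$. Under the latter, $\Lambda_s-jX_s$ is symmetric given $X_s$. Hence (F3) gives

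$$Q_s(\sigma(z))\ge cI-s/T,\qquad I=\bar{\mathbb E}\min\{1,(z-\beta+jX_s)_+\}.\tag{12}$$

The constants in this part of the proof do not depend on $u_*$ or $\Gamma$.

At scale $0$, symmetry gives $I\ge\eta/2$. If $w=\eta$, then $s/T\le\eta^2$. If $w=a$, then $sp\le1$, and

$$I\ge j\,\bar{\mathbb P}(X_s\ge1)\ge cjsp\ge cs/(aT).$$

In either case, the term $s/T$ in (12) is at most half of $cI$ when $w$ is small.

At scale $i\ge1$ we have $sp\ge2^{i-1}$, so $1\le z_i\le2\sqrt{sp}$. Divide the $s$ steps into $\lceil z_i^2\rceil$ nearly equal blocks. Each block length $s'$ satisfies $s'p\ge sp/(4z_i^2)\ge1/16$.

For such lengths, $\bar{\mathbb P}(X_{s'}\ge2\sqrt{s'p})\ge c$. For large $s'p$ this follows from Berry–Esseen. For bounded $s'p$, consider the event of exactly $\lceil2\sqrt{s'p}\rceil$ symbols $\oplus$ and no $\ominus$. Multiplying over the blocks gives

$$\bar{\mathbb P}(X_s\ge z_i\sqrt{sp})\ge e^{-Cz_i^2}.$$

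Since $j\sqrt{sp}\ge\Gamma\sqrt{u_i/2}\ge2\sqrt{u_i}$, we obtain

$$I\ge\sqrt{u_i}\,e^{-Cz_i^2}\ge c\sqrt{u_i}\;2^{-\min\{i,\log_2(1/u_i)\}/4}\ge c\max\{w,u_i^{3/4}\}.$$

Finally $s/T\le u_i\le2u_*$. For small $u_*$, the right side of (12) is thus at least $cw$. ∎

**Lemma 4 (No policy suits two distant models).** If $\omega$ and $\omega'$ differ in at least $d/8$ coordinates, then every policy $\rho$ satisfies

$$\mathrm{Regret}^{\omega}(\rho)+\mathrm{Regret}^{\omega'}(\rho)\ge c\eta w.$$

*Proof.* We construct a set of paths of $\bar{\mathbb P}$-probability at least $cw$ on which

$$Q_{T-t}(B_t^\omega)\ge c\eta\quad(1\le t\le T),\qquad\ell_T^{\omega'}\le\beta-\eta.\tag{13}$$

On such a path, escalating contributes at least $c\eta$ to (F4) under $\omega$. Answering locally contributes at least $c\eta$ under $\omega'$. The lemma then follows from (11).

Write $\ell_t^\omega=\ell_t^\circ+\Xi_t^\omega$, where $\ell_t^\circ=\ell_0+jX_t$.

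*Step 1: the markers in the last $N$ steps.* The reversed process $\tilde X_s=X_{T-s}-X_T$ is again a lazy symmetric walk. For each $i$ from $0$ to the scale of $N$, let $s_i=\min\{N,\lfloor u_iT\rfloor\}$ and

$$E_i=\{j\tilde X_s\ge-\eta-\Delta_i\ \text{ for all }s\le s_i\}.$$

The reflection principle gives $\bar{\mathbb P}(E_i)\ge\bar{\mathbb P}(j|X_{s_i}|\le\eta+\Delta_i)$. The law of $X_s$ is symmetric and unimodal, so Chebyshev's inequality implies

$$\bar{\mathbb P}(|X_s|\le x)\ge c\min\Big\{1,\frac{1+x}{1+\sqrt{sp}}\Big\}\qquad(x\ge0).$$

Since $\sqrt{s_ip}\le\sqrt{u_i}/a$ and $j\le2\Gamma a$, we get $\bar{\mathbb P}(E_i)\ge c$ for every $i\ge0$. For $i\ge1$, the bound $\bar{\mathbb E}X_s^4\le2sp+12(sp)^2$ also gives $\bar{\mathbb P}(E_i)\ge1-Cz_i^{-4}$. Together these imply $\bar{\mathbb P}(E_i)\ge\exp(-Cz_i^{-4})$ for $i\ge1$. The sum of the $z_i^{-4}$ is bounded by an absolute constant.

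The events $E_i$ are increasing in the increments of $\tilde X$. Increasing events of independent variables are positively correlated (Harris [10]), so $\bar{\mathbb P}(\bigcap_iE_i)\ge c$. By Chebyshev's inequality, we can also require $j\tilde X_N\le C_2$ for a large constant $C_2$ and retain constant probability.

*Step 2: the earlier markers.* Condition on such a final segment. Fix one of the at least $\max\{1,\eta/j\}$ points of $\ell_0+j\mathbb Z$ in $[\beta,\beta+\eta]$. Requiring $\ell_T^\circ$ to equal that point prescribes a value of $\ell_{T-N}^\circ$ in $[\beta-\frac12,\beta+C_2+1]$. We also require $\ell_t^\circ\ge\underline\ell+1$ for all $t\le T-N$.

Measure heights in lattice units from the highest lattice point below $\underline\ell+1$. The initial and prescribed heights $x_0,x_1$ satisfy $1/2\le jx_0,jx_1\le C$. By reflection, the two requirements hold with probability

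$$\bar{\mathbb P}(X_{T-N}=x_1-x_0)-\bar{\mathbb P}(X_{T-N}=x_1+x_0).\tag{14}$$

Let $\varphi$ be the standard normal density. Fourier inversion of the characteristic function $(1-4p\sin^2(u/2))^s$ gives the local limit theorem

$$\sup_{x\in\mathbb Z}\Big|\sqrt{2sp}\;\bar{\mathbb P}(X_s=x)-\varphi\big(x/\sqrt{2sp}\big)\Big|\to0\qquad(sp\to\infty),$$

uniformly in $p\le1/16$. The quantities $x_0$, $x_1$ and $\sqrt{(T-N)p}$ all lie between constant multiples of $1/a$, with constants independent of $M$. So (14) is at least $ca$ when $M$ is large.

Summing over the terminal points, the marker conditions of Steps 1 and 2 have probability at least $ca\max\{1,\eta/j\}\ge cw$.

*Step 3: the weak evidence.* Call a step *contested* if its symbol is $(i,v)$ with $\omega_i\ne\omega_i'$. Each step is contested with probability at least $1/10$. Outside an event of probability $e^{-cT}$, at least $T/40$ of the first $\lfloor T/2\rfloor$ steps are contested. Since $w\ge T^{-1/2}$, adding this requirement leaves probability at least $cw$ when $T_0$ is large.

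Condition on everything except the signs $v$. The following three events are independent.

- The contested steps of the first half contribute at least $6\eta$ to $\Xi^\omega$. This has probability at least $c$, by the central limit theorem.
- The other steps of the first half contribute at most $2\eta$ in absolute value. This has probability at least $3/4$.
- All partial sums of the second-half increments of $\Xi^\omega$ and $\Xi^{\omega'}$ lie in $[-2\eta,2\eta]$. This has probability at least $1/2$, by Kolmogorov's inequality.

Kolmogorov's inequality also bounds the probability of $\min_t\Xi_t^\omega<-1$ by $\eta^2$. For small $\eta_0$, we therefore have with constant conditional probability

$$\min_t\Xi_t^\omega\ge-1,\qquad\min_{t\ge T/2}\Xi_t^\omega\ge2\eta,\qquad\Xi_T^{\omega'}\le-2\eta.$$

On the resulting paths, $\ell_t^\omega\ge\underline\ell$ for $t\le T-N$. For $s<N$ of scale $i$, we have $\ell_{T-s}^\omega\ge\beta+\eta-\Delta_i$. Also $\ell_T^{\omega'}\le\beta-\eta$. Lemma 3 now gives (13). ∎

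**Theorem 2 (Matching lower bound).** Fix any prior and any costs satisfying Assumption 2. There are constants $c,T_0$, depending only on $(\pi,\theta,k)$, such that the following holds for $K\ge4$, $T\ge T_0$, $0<\varepsilon\le1/(8K)$, $m\ge1$ and $0<\delta\le1/8$. For every learner that receives $m$ tokens of each class, some model satisfying Assumption 1 gives

$$\mathrm{Regret}(\hat\rho)\ge cL\min\{1,\ r_T(r_T+a_T)\}$$

with probability greater than $\delta$.

*Proof.* Take $\eta=\min\{\eta_0,r_T/7\}$, so that $\eta w\ge c\min\{1,r_T(r_T+a_T)\}$. Each flipped coordinate of $\omega$ contributes at most $\eta^2/(dT)$ to the KL divergence of one token. It therefore contributes at most $2m\eta^2/(dT)$ to that of the calibration set.

Suppose that $K\ge\log(1/\delta)$. Then $\eta^2\le dT/(4m)$, so the calibration laws of neighbouring $\omega$ are within $1/2$ in total variation. Let $\hat\omega$ minimise $\mathrm{Regret}^\omega(\hat\rho)$ over $\omega$.

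Assouad's lemma [16, Chapter 2] states that, when neighbouring laws are within $1/2$ in total variation, every estimator has expected Hamming error at least $d/4$ for some $\omega$. For that $\omega$, the error of $\hat\omega$ is at least $d/8$ with probability at least $1/7>\delta$. On this event, Lemma 4 and the choice of $\hat\omega$ give $\mathrm{Regret}^\omega(\hat\rho)\ge c\eta w$.

Suppose instead that $K<\log(1/\delta)$. Use only two opposite vectors $\omega$ and $-\omega$, and let $\hat\omega$ minimise regret over this pair. The calibration laws have divergence at most $2m\eta^2/T\le\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality [16, Chapter 2], every test errs under one of the two with probability at least $e^{-\mathrm{KL}}/4\ge\delta^{1/4}/4>\delta$. Lemma 4 again gives the claim. ∎

**Remark 1 (Trajectories).** A set of $n$ labelled trajectories contains at most $nT$ tokens of each class. With probability $1-2e^{-cn}$ it contains at least $cnT$ of each. Theorems 1 and 2 thus give the rate in the abstract at constant confidence. Theorem 2 with $\kappa=0$ and horizon $t$ shows that Corollary 1 is sharp in the same sense.

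**Remark 2 (The excluded prior).** When $k=0$, the condition $\pi\ne\bar\theta$ cannot be dropped from Theorem 1(b). If $\pi=\theta$, take $j=0$ in the construction. Every decision can be postponed to step $T$ at no cost. Step 3 of Lemma 4 gives $\ell_T^\omega\ge\beta+2\eta$ and $\ell_T^{\omega'}\le\beta-2\eta$ with constant probability. The proof of Theorem 2 then yields regret of order $L\min\{1,r_T\}$, which matches Theorem 1(a).

## 6 Algorithm

The optimal rate is attained by the plug-in procedure of [15], with the backward induction carried out in the fitted model.

1. Compute the empirical symbol frequencies $\hat f_0,\hat f_1$.
2. Solve the recursion of Section 4 in the model $\hat f$.
3. During generation, update $\hat B_t$ and escalate at the first step with $\hat Q_{T-t}(\hat B_t)\le0$.

The procedure needs neither $\varepsilon$ nor $\delta$. The recursion can be solved exactly over the at most $(T+1)^K$ vectors of symbol counts. If a grid or Monte Carlo solver returns a policy that is $\xi$-optimal in the fitted model, Theorem 1 charges at most $2\xi$ for the approximation.

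## 7 Limitations

**Modelling assumptions.** As in [15], signals are conditionally i.i.d., the prior is known, and the senior's accuracy is constant. We report no experiments and make no claim that real token streams satisfy these assumptions.

**Constants.** The constants in Theorems 1(b) and 2 depend on $(\pi,\theta,k)$ and are not optimised. Uniformity in $T$ means that the cost $kL$ of a complete junior answer is held fixed.

**Remaining cases.** At $\pi=\bar\theta$, the junior-only and senior-only policies cost the same. For this one prior, with $k>0$ and large $T\varepsilon$, a gap remains between Theorems 1(a) and 2. The lower bound does not cover $K<4$, $T<T_0$ or $\varepsilon>1/(8K)$. Some restriction on $\varepsilon$ is necessary, because $\varepsilon=1/K$ leaves only one model.

## 8 Conclusion

The plug-in optimal-stopping policy is minimax rate-optimal for self-escalation. Its regret has a term quadratic in the estimation error and a linear term caused by the discreteness of the belief. For a fixed number of labelled trajectories, longer generations leave the first term unchanged and shrink the second. Once $T\varepsilon\ge n/K\ge1$, the minimax regret is of order $LK/n$.
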